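# The Exact Worst Case of Momentum on a Single River-Valley Loss Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. (2026) showed that heavy-ball momentum raises the guaranteed learning rate of gradient descent (GD) in a river-valley landscape by the factor $(1+\beta)/(1-\beta)$. We ask whether this can be improved to a comparison of the two methods on the same landscape. It cannot, however flat the river is and however slowly it spins. We construct analytic valleys on which momentum *lowers* the largest tolerable learning rate, by a factor approaching $(1+\sqrt\beta)/(1-\sqrt\beta)$. At $\beta=0.9$, a gain of 19 becomes a loss of about 38. This is the exact worst case over straight valleys in every dimension. More generally, we determine the exact worst case of every linear momentum method. Each one loses to GD on some valley, and in the quasi-hyperbolic family the loss becomes unbounded just beyond Nesterov's method. Finally, we prove that additive gradient errors restore the factor $(1+\beta)/(1-\beta)$ on every river-valley landscape, unless they are exponentially small in the inverse spinning rate.

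## 1 Introduction

Nearly all large neural networks are trained with momentum. One explanation comes from the river-valley picture of Wen et al. (2025), in which the loss has a gently descending floor (the river) between steep walls. Progress along the river is proportional to the learning rate, and the walls limit how large that rate can be.

Lu et al. (2026) analyze heavy-ball momentum (GD-M) in this picture. If the sharpness is at most $\gamma_{\max}$, then GD tracks the river for learning rates up to about $2/\gamma_{\max}$, and GD-M does so up to about $(1+\beta)/(1-\beta)$ times that value. They summarize this as

$$\eta_{\max}^{\rm GD\text{-}M}\approx\frac{1+\beta}{1-\beta}\,\eta_{\max}^{\rm GD}\tag{1}$$

and test (1) on individual losses.

Their theorems, however, give two sufficient conditions, both set by the sharpest point of the valley. On an individual loss the sharpness varies along the river. An optimizer can survive a narrow stretch if it has contracted enough in the wide stretch before it. This leads to our questions:

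> *Does (1) hold landscape by landscape? If not, how much can momentum lose, and can another form of momentum avoid the loss?*

### 1.1 Our Contributions

**A valley on which momentum is slower.** On an explicit planar valley, GD tolerates every learning rate up to $1/\gamma$, where $\gamma$ is the *smallest* sharpness (Theorem 3.1). GD-M fails much earlier, even with exact gradients (Theorem 4.1). For $\beta=0.9$ and $\gamma_{\max}/\gamma=200$, it fails at every learning rate above $0.36/\gamma$.

**The exact worst case of every momentum method.** We attach a probability measure of step sizes to each linear momentum method. Its support determines the worst ratio of that method's threshold to the threshold of GD (Theorem 4.3). The ratio is below one for every method other than GD. It equals $(1-\sqrt\beta)/(1+\sqrt\beta)$ for heavy ball and $(1-\beta)/(1+\beta)^2$ for Nesterov momentum.

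**A converse under additive errors.** On any river-valley landscape with spinning rate $\kappa$ and gradient errors of size $\sigma$, we locate the threshold of GD-M up to relative error $O\big(\sigma+\sqrt{\kappa\log(1/(\kappa\sigma))}\big)$ (Theorem 4.5). In this regime the threshold of Lu et al. cannot be raised on any landscape.

**Paper outline.** Section 2 sets up the model. Section 3 treats GD, and Section 4 states the results on momentum. Section 5 outlines the proofs, which are completed in the appendices.

### 1.2 Related Works

**Limits of momentum.** Heavy ball (Polyak, 1964) can cycle on smooth strongly convex functions and does not accelerate on that class (Lessard et al., 2016; Goujaud et al., 2023; Hernanz, 2026). These are statements about a whole class, over which GD-M still tolerates the GD range $\eta<2/\gamma_{\max}$ (Ghadimi et al., 2015). We compare two methods on one loss, whose Hessian changes arbitrarily slowly.

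**Delayed loss of stability.** Slowly varying systems can stay near an equilibrium long after it becomes unstable (Neishtadt, 1987; Baesens, 1991). Itin (2026) studies this delay for optimizers at the edge of stability and gives a heuristic estimate of the effect of noise. Our Lemma 5.1 is a criterion of this kind. Its proof uses the freezing method (Desoer, 1970) and adapts the idea that small perturbations attain the frozen growth rate (Millionshchikov, 1969). What is new here is the sharp comparison between methods.

**Step sizes and potential theory.** Chebyshev and arcsine step sizes accelerate GD (Young, 1953; Kalousek, 2017; Altschuler and Parrilo, 2024). The last of these works also identifies the arcsine law as the hardest distribution of curvatures. In our example the *inverse* curvature is arcsine, so the landscape supplies the schedule. Measures attached to dominant roots go back to Schmidt and Spitzer (1960). Jeltsch and Nevanlinna (1981) used complex analysis of such roots to compare stability regions of ODE solvers.

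## 2 Preliminaries

**Notations.** Norms are Euclidean or operator norms, and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. We write

$$A_\beta=\frac{1+\beta}{1-\beta},\qquad r_\beta=\frac{1-\sqrt\beta}{1+\sqrt\beta},\qquad Q=\frac{\gamma_{\max}}\gamma>1,\qquad \ell=\operatorname{artanh}Q^{-1/2},\qquad R=\frac1{10\gamma_{\max}}.$$

For $I=[a,b]$, the arcsine law $\mu_I$ has density $1/\big(\pi\sqrt{(s-a)(b-s)}\big)$. The Green function of $I$ is $G_I(z)=\log|\omega|$, where $\omega+\omega^{-1}=2(2z-a-b)/(b-a)$ and $|\omega|\ge1$. It is continuous, zero on $I$ and positive elsewhere, and it decreases when $I$ grows. For $a>0$ and $z\in\mathbb C$ we have the classical identities (see Ransford, 1995)

$$\int\log|1-z/s|\,d\mu_I(s)=G_I(z)-G_I(0),\qquad G_I(0)=2\operatorname{artanh}\sqrt{a/b}.\tag2$$

### 2.1 River-Valley Loss Landscape: Setups and Assumptions

Let $v_d(w)$ be the flattest eigenvector of $\nabla^2L(w)$, and let $P(w)=I-v_dv_d^\top$. We normalize the gradient bound to one.

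**Assumption 2.1 (River-valley landscape).** There is a curve $\mathcal M$ on which $\|\nabla L\|\le1$, and the following hold on $\mathcal U=\{w:\operatorname{dist}(w,\mathcal M)<6/\gamma\}$.

1. *Eigen-gap:* $\lambda_1\le\gamma_{\max}$, $\lambda_{d-1}>\gamma+4\gamma_{\rm flat}$ and $|\lambda_d|<\gamma_{\rm flat}$.
2. *Slow spinning:* $\|\nabla v_d\|\le\kappa\gamma/2$ and $\|\nabla^3L\|\le\kappa\gamma^2/2$.
3. *Unique river:* $P\nabla L$ vanishes exactly on $\mathcal M$.

This is the model of Lu et al. with one necessary change. They impose the gradient bound on all of $\mathcal U$, which is impossible when $d\ge2$ and $\kappa$ is small. Indeed, along a sharp eigenvector at a river point, the slope grows to at least $6(1-3\kappa)$ across $\mathcal U$. We therefore impose the bound only on the river.

**Straight valleys.** A *profile* is a smooth 1-periodic symmetric matrix function $H$ with $\gamma I\preceq H(t)\preceq\gamma_{\max}I$. Its eigenvectors may rotate. For $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, set

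$$L_\epsilon(x,y)=-x+\tfrac12\,y^\top H(\epsilon x)\,y.$$

On any fixed tube around $\mathcal M=\{y=0\}$, the Hessian is $\operatorname{diag}(0,H)+O(\epsilon\|y\|)$ and the third derivative is $O(\epsilon)$. Hence $\nabla v_d=O(\epsilon)$ and $P\nabla L_\epsilon=(0,Hy)+O(\epsilon\|y\|)$. So Assumption 2.1 holds with $\kappa=\Theta(\epsilon)$ and $\gamma_{\rm flat}=\kappa\gamma$, after changing $\gamma$ and $\gamma_{\max}$ by $O(\epsilon)$. The additional scale relations of Lu et al. hold when $Q\ge200$ and $\epsilon$ is small.

### 2.2 Momentum Methods and Tolerable Learning Rates

A *momentum method* $\mathsf M$ receives gradients $g_k$ and iterates

$$w_{k+1}=w_k-\eta\sum_{j=0}^kc_jg_{k-j},\qquad c_0\ne0,\qquad\sum_{j\ge0}c_j=1.$$

We require $\sum_jc_jz^{-j}=p(z)/q(z)$ for coprime real polynomials $p,q$, where $q$ is monic with all roots in the open unit disk. Thus the method keeps finitely many stable buffers. The normalization gives every method the same speed $\eta$ along the river.

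GD has $p=q=1$. Quasi-hyperbolic momentum (QHM; Ma and Yarats, 2019) is

$$m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad w_{k+1}=w_k-\eta\big((1-\tau)g_k+\tau m_{k+1}\big),\qquad m_0=0.$$

The choice $\tau=1$ is GD-M, and $\tau=\beta$ is Nesterov momentum.

**Definition 2.2.** A method *tolerates* $\eta$ on $H$ if there is $\delta>0$ with the following property. For every $\epsilon\in(0,\delta)$, every run with

$$\|w_0\|\le\delta,\qquad\|g_k-\nabla L_\epsilon(w_k)\|\le\delta\|y_k\|$$

satisfies $\|y_k\|\le R$ for all $k$. The threshold $\eta^{\mathsf M}_{\max}(H)$ is the infimum of the positive learning rates that are not tolerated.

The ball of starting points does not shrink with $\epsilon$. Allowing small relative errors excludes stability that depends on an exact cancellation.

## 3 Warm-up: How Far Can Vanilla GD Go?

Put $a=1/\gamma_{\max}$ and $b=1/\gamma$. The *Chebyshev valley* has $d=2$ and the analytic profile $H=\lambda$ defined by

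$$\frac1{\lambda(t)}=\frac{b+a}2+\frac{b-a}2\cos\theta(t),\qquad\dot\theta=\pi\big(1+e^{-K\sin\theta}\big),\qquad\theta(0)=0.$$

The values of $dt/d\theta$ at $\theta$ and $-\theta$ sum to $1/\pi$. So the period is one, and over a period $1/\lambda$ has law $\mu_{[a,b]}$. For large $K$ the valley narrows gradually and reopens quickly.

**Theorem 3.1 (GD on the Chebyshev valley).** For every $Q$ there is $K$ such that GD tolerates every $\eta\le1/\gamma$. Moreover, there is $\delta>0$ such that for all $\epsilon<\delta$, $\eta\le1/\gamma$ and $\|w_0\|\le\delta$, exact GD satisfies $|y_k|\le R$, $y_k\to0$ and $x_k=\eta k+O(1)$.

We fix this $K$ from now on. GD exceeds its nominal threshold $2/\gamma_{\max}$ by the factor $Q/2$. The reason is (2): the average of $\log|1-\eta\lambda|$ over a period is $-2\ell$ for *every* $\eta\in[a,b]$.

## 4 Analysis of Momentum on a Single Landscape

### 4.1 Main Theory: The Exact Worst Case

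**Theorem 4.1 (GD-M on the Chebyshev valley).** Suppose $r_\beta+\ell<1$, and put

$$\Gamma=\frac{(r_\beta+\ell)^2}{r_\beta}.$$

1. GD-M tolerates no $\eta>\Gamma/\gamma$.
2. Fix $\Gamma'>\Gamma$ and $\delta>0$. For all sufficiently small $\epsilon$ and every $\eta\ge\Gamma'/\gamma$, GD-M with exact gradients leaves $\mathcal U$ from some initial state with $\|w_0\|,\|m_0\|\le\delta$.

For $\beta=0.9$, relation (1) predicts a gain of 19. In fact $\Gamma<0.36$ at $Q=200$ and $\Gamma<0.051$ at $Q=10^4$, and $\Gamma\to r_\beta\approx1/38$ as $Q\to\infty$. The guarantee of Lu et al. is not contradicted. Both methods exceed their guarantees here, and GD exceeds its own by much more.

To treat all methods, define the growth rate on a quadratic with $u=\eta\lambda$:

$$\varphi_{\mathsf M}(u)=\log\max\{|z|:\chi_u(z)=0\},\qquad\chi_u(z)=(z-1)q(z)+u\,p(z).$$

This is always the growth rate of GD with random, possibly complex, step sizes.

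**Lemma 4.2 (Step-size measure).** There is a unique probability measure $\nu_{\mathsf M}$ with compact support in $\mathbb C\setminus\{0\}$ such that

$$\varphi_{\mathsf M}(u)=\int\log|1-su|\,d\nu_{\mathsf M}(s)\qquad(u\in\mathbb C).$$

It has mean one, and it is a point mass only for GD.

Let $s_{\mathsf M}=\max\operatorname{supp}\nu_{\mathsf M}$ if the support lies in $(0,\infty)$, and let $s_{\mathsf M}=\infty$ otherwise.

**Theorem 4.3 (Exact worst case).** For every momentum method and every $d\ge2$,

$$\inf_H\frac{\eta^{\mathsf M}_{\max}(H)}{\eta^{\rm GD}_{\max}(H)}=\frac1{s_{\mathsf M}},$$

where $H$ ranges over profiles with arbitrary $Q$. This number is less than one unless $\mathsf M$ is GD. For every method, the Chebyshev valleys approach the infimum as $Q\to\infty$.

**Corollary 4.4 (Explicit values).** Let $\beta\in(0,1)$.

1. For QHM, the infimum is $(1-\beta)/(1+\sqrt{\tau\beta})^2$ if $\beta\le\tau\le1$, and zero if $0<\tau<\beta$. In particular, it is $r_\beta$ for GD-M and $(1-\beta)/(1+\beta)^2$ for Nesterov momentum.
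2. For GD-M and a fixed $Q\ge200$, the infimum lies between $\max\{r_\beta,A_\beta/Q\}$ and six times this number.

The value $u=r_\beta$ is the point of critical damping of heavy ball. Thus the gain over the whole class is set by the edge of stability, while the guarantee on a single landscape is set by the onset of oscillation.

### 4.2 Additive Errors Restore the Classical Factor

The example relies on the iterates coming exponentially close to the river. Additive errors prevent this. The next result holds for curved rivers in any dimension, and $\beta=0$ gives GD.

**Theorem 4.5 (Two-sided threshold).** Let Assumption 2.1 hold with $\gamma_{\max}=\sup_{\mathcal U}\lambda_1$ and $Q\ge200$. Let $\beta\in[0,0.99]$ and $\kappa,\sigma\in(0,1/10]$. Consider runs of GD-M with

$$w_0\in\mathcal M,\qquad m_0=0,\qquad\|g_k-\nabla L(w_k)\|\le\sigma,\qquad\eta=(1+\Delta)\frac{2A_\beta}{\gamma_{\max}}.$$

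There is $C=C(\beta,\gamma,\gamma_{\max})$ such that the following hold.

1. If $-1<\Delta\le-C(\kappa+\sigma)$, every run stays within distance $C(\kappa+\sigma)R/|\Delta|\le R$ of $\mathcal M$.
2. If $C\sqrt{\kappa\log(1/(\kappa\sigma))}\le\Delta\le1/10$, some run moves farther than $R$ from $\mathcal M$.

So for this notion of tracking, (1) holds on each landscape as $\sigma\to0$ and $\kappa\log(1/\sigma)\to0$. The condition on $\sigma$ has the right order, since the Chebyshev example survives errors of size $e^{-B/\kappa}$ for a constant $B$ (Remark B.2). For fixed $Q$, part 1 also reduces the margin $\kappa^{1/16}$ and the distance $\kappa^{3/4}$ of Lu et al. to order $\kappa$.

## 5 Proof Outline, Key Challenges, and Key Lemmas

**Key challenges.** The matrices that drive a momentum method do not commute, and the oscillation feeds back into the speed along the river. We first reduce tolerability to a scalar integral. Lemma 4.2 then compares these integrals across methods.

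**Reduction to an average growth rate.** Define

$$\Phi(t)=\max_i\varphi_{\mathsf M}\big(\eta\lambda_i(H(t))\big),\qquad\Lambda_{\mathsf M}(\eta)=\sup_{0<t\le1}\frac1t\int_0^t\Phi.$$

**Lemma 5.1 (Tracking criterion).**

1. If $\Lambda_{\mathsf M}(\eta)<0$, then $\eta$ is tolerated. One $\delta$ serves all nearby learning rates, and the runs satisfy $y_k\to0$ and $x_k=\eta k+O(1)$.
2. If $\Lambda_{\mathsf M}(\eta)>0$, then $\eta$ is not tolerated.
3. If GD tolerates $\eta$, then $\Lambda_{\rm GD}(\eta)<0$.

**Growth on the Chebyshev valley.** Lemma 4.2, Fubini's theorem and (2) give, for every method,

$$\Lambda_{\mathsf M}(\eta)\ge\int_0^1\Phi=\int G_{[a,b]}(\eta s)\,d\nu_{\mathsf M}(s)-2\ell\ge\int G_{[0,1]}(\gamma\eta s)\,d\nu_{\mathsf M}(s)-2\ell.\tag3$$

**Proof of Theorem 4.3.** Suppose $s_{\mathsf M}<\infty$ and $\eta s_{\mathsf M}<\eta^{\rm GD}_{\max}(H)$. By Lemma 5.1(3), $\Lambda_{\rm GD}(s\eta)<0$ on the support of $\nu_{\mathsf M}$. Apply Lemma 4.2, and move the maximum over $i$ and the supremum over $t$ inside the integral:

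$$\Lambda_{\mathsf M}(\eta)\le\int\Lambda_{\rm GD}(s\eta)\,d\nu_{\mathsf M}(s)<0.$$

So $\mathsf M$ tolerates $\eta$, and the ratio is at least $1/s_{\mathsf M}$.

Conversely, fix $\gamma=1$ and $\eta>1/s_{\mathsf M}$, and take $H=\lambda I$ with $\lambda$ the Chebyshev profile. Some $s$ in the support has $\eta s\notin[0,1]$. Hence the last integral in (3) is positive, and it does not depend on $Q$. Since $\ell\to0$, the rate $\eta$ is not tolerated for large $Q$, whereas $\eta^{\rm GD}_{\max}\ge1$ by Theorem 3.1 and Lemma 5.1.

Finally, a measure with mean one that is not a point mass has $s_{\mathsf M}>1$. ∎

## 6 Conclusions

The factor $(1+\beta)/(1-\beta)$ is correct on each landscape when gradient errors are small but not exponentially small. Without additive errors, every linear momentum method loses to GD on some valley, and Theorem 4.3 gives the exact loss over straight valleys.

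Our examples belong to the general river-valley class, but the matching guarantee is proved only for straight valleys. The exact constant for arbitrary curved rivers remains open. It would also be useful to know whether delayed instability contributes to the shortfall from (1) in the synthetic experiment of Lu et al., where the sharpness varies by a factor of two.

## Appendix A. Proofs of the Key Lemmas

### A.1 Proof of Lemma 4.2

The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem; see Ransford, 1995). Applied to the companion matrix of $\chi_u$, this shows that $\varphi=\varphi_{\mathsf M}$ is subharmonic on $\mathbb C$.

Near $u=0$, a simple root $z(u)=1-u+O(u^2)$ strictly dominates the others. Near infinity, a simple root asymptotic to $-c_0u$ dominates. So $\varphi$ is harmonic in both regions, and its Riesz measure $\mu$ has compact support in $\mathbb C\setminus\{0\}$.

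By the Riesz decomposition, $\varphi(u)-\int\log|u-\zeta|\,d\mu(\zeta)$ is harmonic on $\mathbb C$. It is $O(\log|u|)$ at infinity and therefore constant, which forces $\mu(\mathbb C)=1$. Since $\varphi(0)=0$, the image $\nu_{\mathsf M}$ of $\mu$ under $\zeta\mapsto1/\zeta$ gives the formula. It is unique because $\varphi$ determines $\mu$.

Comparing first-order terms at $u=0$ gives $\int s\,d\nu_{\mathsf M}=1$. If $\nu_{\mathsf M}$ is a point mass, then $|z(u)|=|1-u|$ near zero, so $z(u)=1-u$. Substituting into $\chi_u$ gives $p=q$. ∎

### A.2 Proof of Lemma 5.1

**Lemma A.1 (Freezing).** Let the matrix function $T(t)$ and the real function $\psi(t)$ be continuous and 1-periodic. Suppose the spectral radius of $T(t)$ is less than $e^{\psi(t)}$ for all $t$. Then there are $C,\delta_0>0$ such that

$$\|T_{k-1}\cdots T_j\|\le C\exp\sum_{i=j}^{k-1}\psi(t_i)$$

whenever $|t_{i+1}-t_i|\le\delta_0$ and $\|T_i-T(t_i)\|\le\delta_0$ for all $i$.

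*Proof.* The matrices $e^{-\psi(t)}T(t)$ form a compact family with spectra inside a circle of radius less than one. Cauchy's formula on that circle gives $N$ such that all their $N$-th powers have norm at most $1/2$. By uniform continuity, for small $\delta_0$ any product of $N$ consecutive factors $e^{-\psi(t_i)}T_i$ has norm at most one. ∎

Write $h=\epsilon\eta$ and $t_k=\epsilon x_k$. The function $\Phi$ is continuous with values in $[-\infty,\infty)$.

**Part 1.** Let $\psi_M=\max\{\Phi,-M\}+1/M$. The averages $t^{-1}\int_0^t\psi_M$ extend continuously to $[0,1]$. As $M\to\infty$, they decrease pointwise to limits that are at most $\Lambda_{\mathsf M}(\eta)<0$. By compactness and periodicity, some $\psi=\psi_M$ and $c>0$ satisfy $\int_0^t\psi\le-2ct$ for all $t\ge0$.

Suppose $\|y_i\|\le R$ for $i<k$. The $x$-components of these $g_i$ are $-1+O(\delta)$. The weights $c_j$ decay geometrically, so for some $\varrho<1$,

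$$t_{i+1}-t_i=h\big(1+O(\delta+\varrho^i)\big).\tag4$$

The $y$-component of $g_i$ is $(H(t_i)+E_i)y_i$ with $\|E_i\|\le\delta$.

Stack $y_i$ and the $y$-components of the $\deg q$ buffers into a vector $Z_i$. Then $Z_{i+1}=T_iZ_i$ with $T_i=T(t_i)+O(\delta)$, where $T(t)$ is the iteration matrix on the quadratic with Hessian $H(t)$. Diagonalizing $H(t)$ shows that $T(t)$ has spectral radius $e^{\Phi(t)}$. Lemma A.1 and (4) give

$$\|T_{k-1}\cdots T_j\|\le C\exp\Big(\frac1h\int_{t_j}^{t_k}\psi+o(1)\,(k-j)\Big),\tag5$$

where $o(1)\to0$ as $\delta\to0$, and $C$ is independent of small $\delta$.

We have $t_0=O(h)$ and $t_k=hk(1+O(\delta))+O(h)$. Hence $\|y_k\|\le C'\delta e^{-ck}\le R$ for small $\delta$, which closes the induction. The deviations of the $x$-gradient from $-1$ are then summable, so $x_k=\eta k+O(1)$. A small change of $\eta$ is absorbed in $T_i-T(t_i)$, which gives the local uniformity.

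**Part 2.** Fix $\delta>0$ and $t^*$ with $\int_0^{t^*}\Phi>0$. Put

$$\psi=\max\{\Phi,\ \log(\eta|c_0|\delta/2)\}-\iota,$$

with $\iota>0$ so small that $\int_0^{t^*}\psi>0$.

Start at $x_0=0$ with $\|y_0\|=\min\{\delta,R\}$. While $\|y_k\|\le R$ and $\epsilon$ is small, half of the error budget suffices to make the $x$-component of $g_k$ exactly $-1$. Then $t_k=hk+O(h)$ is a fixed sequence, and the recursion for $y$ is linear.

With $H$ frozen at $t$, a gradient error $\xi$ changes $y$ by $D_N(t)\xi$ after $N$ steps. On an eigenvector with eigenvalue $\lambda$,

$$\sum_{N\ge1}D_Nz^{-N}=-\eta\,p(z)/\chi_{\eta\lambda}(z).$$

There is no cancellation, because $p$ and $q$ are coprime and $p(1)=q(1)\ne0$. Thus $\limsup_N\|D_N(t)\|^{1/N}=e^{\Phi(t)}$. Also $\|D_1\|=\eta|c_0|$. So each $t$ has an $N$ with $\frac\delta2\|D_N(t)\|>e^{N\psi(t)}$.

Let $D_{k,N}$ be the response of the time-varying recursion to an error at time $k$. By compactness and continuity, there is $N_0$ such that for small $\epsilon$, every $k$ has an $N\le N_0$ with

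$$\tfrac\delta2\|D_{k,N}\|\ge\exp\sum_{i=k}^{k+N-1}\psi(t_i).$$

At time $k$, add the error $\pm\frac\delta2\|y_k\|v$, where $v$ is a top right singular vector of $D_{k,N}$. One of the two signs gives $\|y_{k+N}\|\ge\frac\delta2\|D_{k,N}\|\|y_k\|$. Repeat from time $k+N$. At some time $k=t^*/h+O(1)$ we obtain

$$\|y_k\|\ge\|y_0\|\exp\Big(\frac1h\Big(\int_0^{t^*}\psi-o(1)\Big)\Big),$$

unless the run has already left the tube. This exceeds $R$ for small $\epsilon$.

**Part 3.** Let $\widetilde H=(1+\iota)H-\iota I/\eta$, so that $I-\eta\widetilde H=(1+\iota)(I-\eta H)$. In the tube, the two losses have gradients that differ by $O(\iota)\|y\|$. So for small $\iota>0$, GD also tolerates $\eta$ on $\widetilde H$, with $\delta/2$ in place of $\delta$. Part 2 applied to $\widetilde H$ gives $\Lambda_{\rm GD}(\eta)+\log(1+\iota)\le0$. ∎

## Appendix B. Proofs for the Chebyshev Valley and the Explicit Values

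### B.1 Proof of Theorem 3.1

Here $\Phi=\log|1-\eta\lambda|$. If $\eta<2a$, then $\Phi<0$ everywhere and $\Lambda_{\rm GD}(\eta)<0$.

Let $2a\le\eta\le b$. Within $[0,1]$, we have $\Phi\ge0$ exactly on an interval $[t_-,t_+]$, where $t_->0$ and $\theta(t_+)\ge\pi$. So $\int_0^t\Phi$ decreases, then increases, then decreases. Since $\Phi(0)<0$, it suffices to show $\int_0^{t_+}\Phi<0$. By (2),

$$\int_0^{t_+}\Phi=-2\ell-\int_{t_+}^1\Phi\le-2\ell+\int_\pi^{2\pi}\log^+\!\frac b{|1/\lambda-\eta|}\cdot\frac{d\theta}{\pi(1+e^{-K\sin\theta})}.$$

The set of $\theta$ with $|1/\lambda-\eta|<s$ has measure $O(\sqrt s)$, uniformly in $\eta$. So the logarithm is bounded in $L^2(d\theta)$, independently of $\eta$ and $K$. The other factor tends to zero in $L^2(\pi,2\pi)$ as $K\to\infty$. By Cauchy–Schwarz, one $K$ gives $\Lambda_{\rm GD}(\eta)<0$ for all $\eta\le b$.

Lemma 5.1(1) and compactness give a single $\delta$ for $\eta\in[a,b]$. For $\eta<a$, exact GD satisfies $|y_{k+1}|\le(1-\eta\gamma)|y_k|$, and the claims follow directly. ∎

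### B.2 Proof of Theorem 4.1

**Step 1: The average growth is positive.** Write $r=r_\beta$ and $J=[r,1/r]$. The roots of $\chi_u$ are $\sqrt\beta\,\omega^{\pm1}$, where $\omega+\omega^{-1}=(1+\beta-(1-\beta)u)/\sqrt\beta$. Hence

$$\varphi_{\rm GD\text{-}M}(u)=\tfrac12\log\beta+G_J(u)=G_J(u)-G_J(0).$$

By (2), $\nu_{\rm GD\text{-}M}$ is the image of $\mu_J$ under inversion.

Let $\gamma\eta=r\zeta$ with $1<\zeta\le r^{-2}$. For $z\ge1$ we have $G_{[0,1]}(z)=2\operatorname{arccosh}\sqrt z$. Under the substitution $s=rv$, we have $d\mu_J(s)\ge r\,dv/(\pi\sqrt{v-1})$. So the last integral in (3) is at least

$$\frac{2r}\pi\int_1^\zeta\frac{\operatorname{arccosh}\sqrt{\zeta/v}}{\sqrt{v-1}}\,dv=\frac{2r\sqrt\zeta}\pi\int_1^\zeta\frac{(1-1/v)\,dv}{\sqrt{(v-1)(\zeta-v)}}=2r(\sqrt\zeta-1).$$

The first equality is integration by parts. The second uses that $1/v$ has mean $\zeta^{-1/2}$ under $\mu_{[1,\zeta]}$.

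The result exceeds $2\ell$ exactly when $\gamma\eta>\Gamma$. Since $r+\ell<1$, this crossing occurs at some $\zeta<r^{-2}$. The last integral in (3) is nondecreasing in $\eta$, so $\int_0^1\Phi>0$ for all $\eta>\Gamma/\gamma$. Lemma 5.1(2) proves part 1.

**Step 2: Choosing an initial state.** Fix $\eta>\Gamma/\gamma$. Then $\eta\lambda>r$ everywhere. So within $[0,1]$ we have $\Phi=\frac12\log\beta$, except on the interval where $\eta\lambda>1/r$. Call its endpoints $t_-<t_+$. Since $\int_0^{t_+}\Phi\ge\int_0^1\Phi>0$, there are $t_-<t'<t''<t_+$ and $\iota>0$ with

$$\int_0^{t'}(\log\beta-\Phi)+\int_{t'}^{t''}\Phi>2\iota.\tag6$$

Put $k'=\lfloor t'/h\rfloor$ and $k''=\lfloor t''/h\rfloor$. Consider the initial states $w_0=(0,y_0)$ and $m_0=(0,m)$ with $y_0^2+m^2=\delta^2$. On this circle, $y_{k'-1}$ is a continuous odd function, so it vanishes somewhere.

Choose that state, and suppose the run stays in $\mathcal U$. The $x$-gradient is $-1+O(\epsilon)$, so $t_k=hk+O(\epsilon)$ for $k\le k''$. With $y_{-1}=y_0+\eta m$,

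$$y_{k+1}=-b_ky_k-\beta y_{k-1},\qquad b_k=(1-\beta)\eta\lambda(t_k)-1-\beta.$$

**Step 3: The contraction is limited.** The companion matrices have determinant $\beta$, so their inverses have spectral radius $e^\Phi/\beta$. Apply Lemma A.1 to the inverses in reverse order. Since $y_{k'-1}=0$,

$$|y_{k'}|\ge c\,\delta\exp\sum_{k<k'}\big(\log\beta-\Phi(t_k)-\iota\big).$$

**Step 4: The expansion is attained.** For $k'\le k<k''$, write $b_k=\rho_k+\beta/\rho_k$ with $\rho_k=e^{\Phi(t_k)}\ge(1+c)\sqrt\beta$. The ratios $f_k=-y_{k+1}/y_k$ satisfy $f_{k'}=b_{k'}$ and $f_k=b_k-\beta/f_{k-1}$. By induction $f_k\ge\sqrt\beta$, and so

$$|f_k-\rho_k|=\frac{\beta\,|f_{k-1}-\rho_k|}{f_{k-1}\rho_k}\le\frac{|f_{k-1}-\rho_{k-1}|+O(\epsilon)}{1+c}.$$

Thus $\sum_k|f_k-\rho_k|=O(1)$, and $\prod f_k\ge c\prod\rho_k$. With Step 3 and (6), we get $|y_{k''}|\ge c\,\delta\,e^{(\iota-o(1))/h}$. For small $\epsilon$ this is a contradiction.

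**Step 5: Uniformity in the learning rate.** The same $t',t'',\iota$ and constants serve all nearby $\eta$. Compactness therefore covers $\Gamma'\le\gamma\eta\le2A_\beta+1$. For larger $\eta$ we have $b_k\ge2$ at every point. A start with $y_{-1}=0$ then gives $f_k\ge2-\beta>1$ for all $k$. ∎

**Remark B.1 (Curved rivers).** The example can be bent. Dilate the graph of a smooth periodic function by $1/\epsilon$, and let $(x,n)$ be arclength and normal coordinates around it in the plane. In $\mathbb R^3$, take $L=-x+\frac\gamma2n^2+\frac12\lambda(\epsilon x)y^2$. Inside the tube, (4) still holds for exact runs, with $\epsilon$ in place of $\delta$, and the recursion for $y$ is unchanged. For GD we also have $n_{k+1}=(1-\eta\gamma)n_k+O(\epsilon\eta^2)$. The same proofs show that GD stays in the tube and GD-M leaves it.

**Remark B.2 (Exponentially small errors).** Fix a learning rate, start on the river, and allow errors up to $e^{-B/\epsilon}+\delta|y_k|$ with $\delta$ small. For GD with $\eta\le1/\gamma$, the function $\psi$ has negative mean, so (5) is at most $e^{B'/\epsilon-c(k-j)}$ for some $B'$. Summing the contributions of the errors shows that GD stays in the tube when $B>B'$. For GD-M with $\eta>\Gamma/\gamma$, the mean of $\Phi$ is positive, so the construction in Lemma 5.1(2) amplifies any nonzero error until the run leaves.

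### B.3 Proof of Corollary 4.4

**Part 1.** For QHM, $q=z-\beta$ and $p=c_0(z-z_0)$, where $c_0=1-\tau\beta$ and $z_0=(1-\tau)\beta/c_0$. Put $\varrho=\sqrt{(1-z_0)(\beta-z_0)}$. The roots of $\chi_u$ are

$$z_\pm=z_0+\varrho\,\omega^{\pm1},\qquad\varrho(\omega+\omega^{-1})=1+\beta-2z_0-c_0u,\qquad|\omega|\ge1.$$

We have $|\omega|=1$ exactly on the real interval with endpoints $(1-\beta)/(1\pm\sqrt{\tau\beta})^2$. Moreover,

$$|z_+|^2-|z_-|^2=\varrho\big(|\omega|-|\omega|^{-1}\big)\Big(2z_0\cos\arg\omega+\varrho\big(|\omega|+|\omega|^{-1}\big)\Big),$$

and $\varrho\ge z_0$ is equivalent to $\tau\ge\beta$.

If $\tau\ge\beta$, then $\varphi=\log|z_+|$ is harmonic off that interval. It has a square-root singularity at the left endpoint. So $1/s_{\mathsf M}$ equals the left endpoint.

If $\tau<\beta$, the displayed difference takes both signs in the upper half-plane, where both functions $\log|z_\pm|$ are harmonic. Their maximum cannot be harmonic there, since it agrees with each of them on an open set. So $\nu_{\mathsf M}$ has nonreal support, and $s_{\mathsf M}=\infty$.

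**Part 2.** Lemma 5.1 gives $\eta^{\rm GD}_{\max}\le2/\gamma$ and $\eta^{\rm GD\text{-}M}_{\max}\ge2A_\beta/\gamma_{\max}$. With Theorem 4.3, this proves the lower bound.

If $r_\beta+\ell<1$, the Chebyshev valley has ratio at most $\Gamma$. Using $1/r_\beta\le2A_\beta$ and $\ell\le1.01/\sqrt Q$,

$$\Gamma\le\Big(\sqrt{r_\beta}+1.01\sqrt{2A_\beta/Q}\Big)^2\le6\max\{r_\beta,A_\beta/Q\}.$$

Otherwise $r_\beta>0.9$, and a constant profile has ratio $A_\beta=(r_\beta+1/r_\beta)/2\le6r_\beta$. ∎

## Appendix C. Proof of Theorem 4.5

Constants depend only on $\beta,\gamma,\gamma_{\max}$. Taking $C$ large makes $\kappa$ small in both parts.

### C.1 Basics of the River

Let $F=P\nabla L$. On $\mathcal U$ we have $\|\nabla L\|\le1+6Q$, $\nabla P=O(\kappa)$ and $\nabla F=P\nabla^2L+O(\kappa)$. We use three facts.

**(a) Step length.** Within distance $R$ of $\mathcal M$, we have $\|\nabla L\|\le1.1$ and $\|F\|\le0.1+O(\kappa)$. Also $\eta\le2.2/\gamma$. So while a run stays within distance $R$, its steps have length at most $1.2\eta\le2.64/\gamma$.

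**(b) Distance.** If $\operatorname{dist}(w,\mathcal M)\le5/\gamma$ and $\|F(w)\|\le1/3$, then $\operatorname{dist}(w,\mathcal M)\le2\|F(w)\|/\gamma$.

To see this, follow the flow $\dot w=-F(w)$, as in Wen et al. (2025). Along it, $\|F\|$ decays at rate at least $\gamma/2$. The path has length at most $2\|F(w)\|/\gamma$, stays in $\mathcal U$, and converges to a zero of $F$.

**(c) Chords.** Suppose $\operatorname{dist}(w,\mathcal M)\le R$, $\|P(w)e\|\le5.6/\gamma$, and $\kappa(1+\|e\|^2)$ is sufficiently small. Then the chord $[w,w+e]$ lies within $0.3/\gamma+\|P(w)e\|$ of $\mathcal M$. If also $\operatorname{dist}(w+e,\mathcal M)\le R$, then $\|P(w)e\|\le0.3/\gamma$.

Indeed, along the segment from $w$ to $w+(I-P(w))e$, the vector $F$ changes by $O(\kappa(1+\|e\|^2))$ as long as the segment stays in $\mathcal U$. By (b) and continuity, this segment stays within $0.3/\gamma$ of $\mathcal M$. That proves the first claim. The second follows from (a) and

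$$F(w+e)-F(w)=\nabla^2L(w)P(w)e+O\big(\kappa(1+\|e\|^2)\big).$$

### C.2 Below the Threshold

We use the sharp-direction state of Lu et al., with a Lyapunov weight that stays bounded at both ends of the stable range. Let

$$T(u)=\begin{pmatrix}\beta&1-\beta\\-\beta u&1-(1-\beta)u\end{pmatrix}.$$

There is a smooth positive definite $S(u)$ on $[0,2A_\beta]$ with

$$T^\top ST\preceq\big(1-cu(2A_\beta-u)\big)S.\tag7$$

Near either endpoint, $T$ has distinct real eigenvalues, and its spectral radius is $1-s+O(s^2)$ at distance $s$ from the endpoint. There we take $S=V^{-\top}V^{-1}$ for a smooth eigenbasis $V$. In between we solve $S-T^\top ST=I$. Inequality (7) is linear in $S$, so a partition of unity joins these choices.

Extend the entries of $S$ to smooth compactly supported functions. Fourier inversion and the bound $\|e^{itX}-e^{itY}\|\le|t|\|X-Y\|$ give $\|S(X)-S(Y)\|=O(\|X-Y\|)$ for symmetric $X,Y$ of any size.

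Suppose the run is within distance $R$ of $\mathcal M$ up to time $k$. Let $\bar m_k$ be the moving average of the exact gradients along the run, so that $\|m_k-\bar m_k\|\le\sigma$. Put

$$Z_k=\big(P(w_k)\bar m_k,\ F(w_k)\big),\qquad X_k=\eta\big(P\nabla^2L+\gamma(I-P)\big)(w_k).$$

By (a) and Taylor's formula,

$$Z_{k+1}=T(X_k)Z_k+O\big(\eta(\kappa+\sigma)\big),\qquad X_{k+1}-X_k=O(\eta\kappa).$$

The spectrum of $X_k$ lies in $[\eta\gamma,\,2A_\beta(1-|\Delta|)]$. So $E_k=(Z_k^\top S(X_k)Z_k)^{1/2}$ satisfies

$$E_{k+1}\le\big(1+O(\eta\kappa)\big)\big(1-c\eta|\Delta|\big)E_k+O\big(\eta(\kappa+\sigma)\big).$$

Since $E_0=0$ and $|\Delta|\ge C\kappa$, we get $E_{k+1}=O((\kappa+\sigma)/|\Delta|)$. Fact (b) turns this into the claimed distance bound at time $k+1$, which closes the induction.

### C.3 Above the Threshold

**Step 1: Two runs.** Choose $w_0\in\mathcal M$ with $\lambda_1(\nabla^2L(w_0))\ge\gamma_{\max}-O(\kappa)$, and let $v$ be a unit top eigenvector. For a constant $C_2$ fixed below, put

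$$\alpha=\eta(1-\beta),\qquad\rho_k=1+\Delta-C_2\kappa k,\qquad n=\Big\lfloor\frac\Delta{2C_2\kappa}\Big\rfloor.$$

Let $w_k$ be the exact run from $w_0$. Let $w_k'$ be a run from the same point with errors only at steps 0 and 1, and write $e_k=w_k'-w_k$. For a small constant $c_1$, these errors can be chosen so that $e_1=-c_1\sigma v$ and $e_2=\rho_2c_1\sigma v$. Suppose both runs stay within distance $R$ of $\mathcal M$.

**Step 2: A monotone quantity.** Assume for now that the chords $[w_k,w_k']$ lie within $0.6/\gamma$ of $\mathcal M$. Let $\bar H_k$ be the mean Hessian on the $k$-th chord, and let $B_k=\alpha\bar H_k-(1+\beta)I$. By (a), $\|B_{k+1}-B_k\|=O(\kappa)$.

Put $\Pi_k=\rho_2\cdots\rho_k$, with $\Pi_1=1$, and $f_k=(-1)^ke_k/\Pi_k$. Then $f_1=f_2=c_1\sigma v$, and for $k\ge2$,

$$\rho_{k+1}f_{k+1}+(\beta/\rho_k)f_{k-1}=B_kf_k.$$

For $2\le k<n$, define

$$s_k=\rho_{k+1}+\beta/\rho_k,\qquad N_k^2=\|f_k\|^2+\|f_{k-1}\|^2,\qquad W_k=2\langle f_k,B_kf_{k-1}\rangle-s_kN_k^2.$$

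The recursion gives

$$W_{k+1}-W_k=\Big(\rho_{k+1}-\frac\beta{\rho_k}\Big)\|f_{k+1}-f_{k-1}\|^2+2\langle f_{k+1},(B_{k+1}-B_k)f_k\rangle+(s_k-s_{k+1})N_{k+1}^2.$$

We have $s_k-s_{k+1}\ge(1-\beta)C_2\kappa$, which exceeds $\|B_{k+1}-B_k\|$ for large $C_2$. So $W_k$ is nondecreasing. Also $v^\top B_2v\ge(1+\beta)(1+2\Delta)-O(\kappa)$ and $s_2\le1+\beta+\Delta$. Therefore

$$W_k\ge W_2\ge c\,\Delta\sigma^2.\tag8$$

**Step 3: The separation is bounded.** We have $s_k\ge1+\beta+c\Delta$. Moreover $\|\bar H_ke_k\|\le2.2$, because $\bar H_ke_k$ is the difference of the two gradients. Hence $0\le W_k\le4.4\,\alpha N_k/\Pi_k-c\Delta N_k^2$, which gives

$$\|e_k\|\le\Pi_kN_k\le C_1/\Delta.\tag9$$

We can now justify the assumption on the chords by induction. It holds for $k\le2$ when $c_1$ is small. Suppose (9) holds at time $k$ and $\|P(w_k)e_k\|\le0.3/\gamma$. By (a), $\|e_{k+1}\|=O(1/\Delta)$ and

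$$\|P(w_{k+1})e_{k+1}\|\le5.58/\gamma+O(\kappa/\Delta).$$

Since $\kappa/\Delta^2$ is small, fact (c) applies. It gives $\|P(w_{k+1})e_{k+1}\|\le0.3/\gamma$ and places the next chord within $0.6/\gamma$ of $\mathcal M$. Then (8) and (9) hold at time $k+1$.

**Step 4: Contradiction.** Since $W_k=O(N_k^2)$, (8) gives $N_k\ge c\sigma\sqrt\Delta$. With (9) at $k=n-1$, this yields

$$(1+\Delta/2)^{n-2}\le O\big(\Delta^{-3/2}\sigma^{-1}\big).$$

The left side is at least $e^{c\Delta^2/\kappa}$. For large $C$, this contradicts $\Delta^2\ge C^2\kappa\log(1/(\kappa\sigma))$. So one of the two runs moves farther than $R$ from the river. ∎
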